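\documentclass[journal,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[noadjust]{cite}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\bm 1}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Coupled Constraints on Directed Graphs: A Three-Integrator Lower Bound for Homogeneous Linear Primal-Dual Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far constant step-size primal-dual algorithms for convex optimization with coupled constraints extend from undirected graphs to strongly connected weight-balanced digraphs. We consider linear time-invariant algorithms with one gradient evaluation per iteration, whose parameters depend on the graph and on a Lipschitz bound but not otherwise on the problem. We prove that convergence forces a symmetry condition on the transfer matrix of the multipliers. As a consequence, the event-triggered algorithm of Huang, Zeng, Meng and Sun diverges on some strongly convex quadratic problem for every nonsymmetric Laplacian and every pair of step-sizes. More generally, if all agents run the same multiplier update and send one vector per iteration, a nonsymmetric Laplacian requires three integrators per agent, whereas two suffice for a symmetric one. On an explicit digraph with $N$ nodes, three are required even with $N-2$ vectors per iteration. These bounds are attained by a three-integrator algorithm that sends one vector. With summable triggering thresholds it has an $O(1/k)$ ergodic rate on smooth convex problems with a saddle point, given a bound on the inequality multipliers.
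\end{abstract}

\section{Introduction}
In resource allocation and economic dispatch, each agent owns a decision variable and a cost, and the agents are tied together by constraints on sums of local quantities. The usual distributed approach is primal-dual: every agent descends on its own Lagrangian while the network agrees on the multipliers. Early algorithms of this kind use diminishing step-sizes \cite{chang}. On undirected graphs, constant step-sizes are possible without strong convexity \cite{liang,huang,mt2}, and a detailed complexity theory now exists for affine constraints \cite{yarm}.

The algorithm of Huang, Zeng, Meng and Sun \cite{huang} is particularly economical. Each agent evaluates one gradient and broadcasts at most one vector per iteration. Its multiplier update has two integrators, namely the multiplier and one auxiliary variable. The step-sizes depend only on a Lipschitz constant and on the Laplacian, and the rate is $O(1/k)$ under event-triggered communication. The graph in \cite{huang} is undirected, and directed graphs are left there as future work.

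Experience with the optimal consensus problem suggests that the extension to weight-balanced digraphs should be a matter of tuning. Gharesifard and Cort\'es \cite{gc} found a weight-balanced digraph on which the saddle-point dynamics is unstable. They also showed that a larger proportional gain restores convergence for smooth convex costs, still with two integrators. A particular nonsymmetric weight matrix on which EXTRA diverges is given in \cite{yuan}. For general linear time-invariant algorithms, \cite{svl} proved that two states per agent are necessary, and \cite{vl} showed that these algorithms factor through a second-order consensus estimator. To our knowledge, two is the best previous lower bound of this type. For coupled constraints on digraphs, the recent $O(1/k)$ result of \cite{kim} assumes strong convexity. Finite-time averaging \cite{sh} avoids that assumption, but it takes many messages per iteration.

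We show that for coupled constraints the obstacle is structural. The algorithms considered are linear and time-invariant, use one gradient evaluation per iteration, and are tuned to the graph and to a Lipschitz bound only. For strongly connected weight-balanced digraphs we obtain the following.
\begin{enumerate}
\item[\textbf{c1)}] Every convergent algorithm satisfies a symmetry condition, which we call reciprocity (Theorem 1). The algorithm of \cite{huang} violates it whenever the Laplacian is nonsymmetric, and then diverges on some problem for any given step-sizes (Corollary 1). Unlike the instability in \cite{gc}, this one occurs for arbitrarily small asymmetry.
\item[\textbf{c2)}] If the agents run the same multiplier update and send one vector per iteration, they need three integrators for every nonsymmetric Laplacian. On an explicit digraph with only three one-way links, the same holds with up to $N-2$ vectors per iteration (Theorem 2). This raises the bound of \cite{svl} from two to three when the consensus problem is replaced by coupled constraints on a digraph.
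\item[\textbf{c3)}] The numbers three and $N-2$ are both sharp (Corollary 2). We give a three-integrator event-triggered algorithm with one message per iteration and an $O(1/k)$ rate, assuming a saddle point and a known bound on the inequality multipliers (Theorem 3). For optimistic gradient steps with a stable averaging filter and a small step-size $\alpha$, reciprocity is also sufficient. Without it, the modulus of strong convexity needed on equality-constrained problems has exact order $\alpha^3$ (Theorem 4).
\end{enumerate}

Section II defines the problem and the class of algorithms. Section III contains the lower bounds and the matching algorithm. Section IV works out an example in closed form, and Section V concludes. The theorems are proved in the Appendix.

\section{Preliminaries and formulation}
Notation: There are $N\ge3$ agents. Let $\one\in\R^N$ be the all-ones vector, $J=\one\one^T/N$ and $\Pi=I-J$. The columns of $U\in\R^{N\times(N-1)}$ form an orthonormal basis of $\one^\perp$, and $X_\perp=U^TXU$. An $N\times N$ matrix $X$ acts on stacked vectors in $\R^{Nm}$ as $X\otimes I_m$. The entrywise product is $\circ$, and $\mathcal P_\Omega$ is the projection onto $\Omega$. The transform of a sequence is $\hat v(z)=\sum_{k\ge0}v_kz^{-k}$. Rational functions have real coefficients, and are called stable if they are proper with all poles in $|z|<1$. A sequence \emph{diverges exponentially} if $\limsup_k\|v_k\|^{1/k}>1$. Throughout, $\theta(z)=2-z^{-1}$.

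\subsection{Graph theory}
The weight $a_{ij}$ is positive if agent $i$ receives from agent $j\neq i$, and zero otherwise. The Laplacian is $L=\mathrm{diag}(d_i)-[a_{ij}]$, where $d_i=\sum_ja_{ij}$. The graph is undirected if $L=L^T$ and weight-balanced if $\one^TL=0$.

\begin{Assumption}
The digraph is strongly connected and weight-balanced.
\end{Assumption}

Under Assumption 1, $L=UL_\perp U^T$ and $L_\perp$ is invertible. We write $\mathcal G_N$ for the digraph formed by the one-way triangle $1\to2\to3\to1$ and the two-way path $3\leftrightarrow4\leftrightarrow\cdots\leftrightarrow N$, with unit weights. It satisfies Assumption 1.

\subsection{Problem formulation}
The agents solve
\begin{align}\label{prob}
\min_{x_i\in\Omega_i}\ f(x)=\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad g(x)=\sum_{i=1}^Ng_i(x_i)\le0,\quad h(x)=\sum_{i=1}^Nh_i(x_i)=0,
\end{align}
where $g_i(x_i)\in\R^p$, $h_i(x_i)=B_ix_i+b_i\in\R^q$ and $m=p+q$. Multipliers are split accordingly as $\lambda=(\lambda^g,\lambda^h)$. The convergence results use the following conditions.

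\begin{Assumption}
(i) Each $\Omega_i$ is closed and convex. On $\Omega_i$, the function $f_i$ and the components of $g_i$ are convex with Lipschitz gradients, and $\nabla g_i$ is bounded. (ii) The Lagrangian of \eqref{prob} has a saddle point $(x^*,\lambda^*)$. If $p>0$, the agents know a number $\rho>\|\lambda^{*g}\|_\infty$.
\end{Assumption}

The lower bounds need only the \emph{test problems}
\begin{align}\label{test}
\min_{x\in\R^N}\ \sum_{i=1}^N\Big(\frac\sigma2x_i^2+c_ix_i\Big)\quad\text{s.t.}\quad\sum_{i=1}^NB_ix_i=0,
\end{align}
where $0<\sigma\le1$, $c\in\R^N$, $B_i\in\R^N$ and $\|B_i\|\le2$. Each test problem has a unique solution and satisfies Assumption 2. It also satisfies the assumptions of \cite{huang} on the problem, with the common Lipschitz constant $\kappa_c=3$.

\subsection{Linear algorithms}
\begin{Definition}
An algorithm is \emph{linear} if on every test problem its iterates satisfy
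\begin{align}\label{lin}
D_i(z)\hat x_i=-\big(\sigma\hat x_i+\phi(z)c_i+B_i^T\hat\lambda_i\big),\qquad\hat\lambda=H(z)\hat\psi,\qquad\psi_{i,k}=B_ix_{i,k}.
\end{align}
Here $D_i$, $\phi$ and the $N\times N$ matrix $H$ are rational and independent of the test problem, $D_i(1)=0$, and $(z-1)\phi(z)\to1$ as $z\to1$. The algorithm is \emph{exact} if $x_k$ converges to the solution on every test problem.
\end{Definition}

With $\phi=z/(z-1)$, the bracket in \eqref{lin} is the transform of the gradient of the local Lagrangian. Other choices of $\phi$ allow for start-up conventions. Gradient, optimistic gradient and proximal steps correspond to $D_i=(z-1)/\alpha$, $(z-1)/(\alpha\theta)$ and $(z-1)/(\alpha z)$. Exact local minimization is $D_i=0$, and augmented Lagrangian terms are a feedthrough in $H$. All parameters may depend on the graph in any way. Eliminating $\hat\lambda$ gives
\begin{align}\label{K}
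K(z)\hat x=-\phi(z)c,\qquad K=D+\sigma I+H\circ\Gamma,
\end{align}
where $D=\mathrm{diag}(D_i)$ and $\Gamma=[B_i^TB_j]$. Every positive semidefinite $\Gamma$ with diagonal entries at most $4$ arises from a test problem.

To count memory and messages we use a model of the type in \cite{fnl,svl,vl}.

\begin{Definition}
A linear algorithm is \emph{homogeneous with $\ell$ messages} if $H$ is realized by
\begin{align}\label{hom}
\begin{bmatrix}\xi_{i,k+1}\\ \lambda_{i,k}\\ y_{i,k}\end{bmatrix}
=\begin{bmatrix}M_{11}&M_{12}&M_{13}\\ M_{21}&M_{22}&M_{23}\\ M_{31}&M_{32}&M_{33}\end{bmatrix}
\begin{bmatrix}\xi_{i,k}\\ \psi_{i,k}\\ \sum_ja_{ij}(y_{i,k}-y_{j,k})\end{bmatrix},\qquad\xi_{i,0}=0.
\end{align}
The state $\xi_i$ consists of finitely many vectors in $\R^m$, and the message $y_i$ consists of $\ell$ such vectors. The entries of $M$ are real scalars, common to all agents. The block $M_{33}$ is strictly lower triangular, so the messages may be sent in successive rounds. The \emph{number of integrators} is the algebraic multiplicity of $1$ as an eigenvalue of $M_{11}$.
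\end{Definition}

An agent stores at least as many vectors as it has integrators.

On a test problem, the algorithm of \cite{huang} started from zero reads
\begin{align}\label{hzms}
\begin{cases}
x_{k+1}=x_k-\alpha(2\varpi_k-\varpi_{k-1}),\\
\lambda_{k+1}=\lambda_k+\alpha(2\psi_k-\psi_{k-1})-\alpha s_k-\alpha\beta L\tilde\lambda_k,\\
s_{k+1}=s_k+\beta L\tilde\lambda_{k+1},
\end{cases}
\end{align}
where $\varpi_{i,k}=\sigma x_{i,k}+c_i+B_i^T\lambda_{i,k}$, $\varpi_{-1}=c$ and $\psi_{-1}=0$. The last broadcast value obeys $\tilde\lambda_{i,0}=\lambda_{i,0}$ and
\begin{align}\label{trig}
\tilde\lambda_{i,k}=\begin{cases}\lambda_{i,k},&\|\lambda_{i,k}-\tilde\lambda_{i,k-1}\|>\varepsilon_{i,k},\\ \tilde\lambda_{i,k-1},&\text{otherwise}.\end{cases}
\end{align}
Hence $e_k=\tilde\lambda_k-\lambda_k$ satisfies $\|e_{i,k}\|\le\varepsilon_{i,k}$. With zero thresholds, \eqref{hzms} is linear and homogeneous, with one message and two integrators, and
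\begin{align}\label{Hh}
D_i=\frac{z-1}{\alpha\theta},\qquad\phi=\frac z{z-1}-\frac1\theta,\qquad H=\alpha\theta\,(z-1)\big((z-1)^2I+\alpha\beta(2z-1)L\big)^{-1}.
\end{align}

\section{Main results}
We first derive the lower bounds. We then design an algorithm that attains them and analyze its convergence.

\subsection{Lower bounds}
The first theorem applies to all linear algorithms, homogeneous or not, on any graph. It is proved together with its corollary in Appendix A.

\begin{Theorem}
If a linear algorithm is exact, then $S(z)=(I+H(z))^{-1}$ exists, is analytic at $z=1$, satisfies $S(1)=\Pi$, and has the reciprocity property
\begin{align}\label{rec}
\Pi S'(1)\Pi\ \text{ is symmetric}.
\end{align}
If a linear algorithm has $S(1)=\Pi$ but violates \eqref{rec}, then $x_k$ diverges exponentially on some test problem.
\end{Theorem}

\begin{Corollary}
Suppose that Assumption 1 holds and $L\ne L^T$. For all $\alpha,\beta>0$ and all bounded thresholds $\varepsilon_{i,k}\ge0$, there is a test problem on which the iterates $x_k$ of \eqref{hzms}--\eqref{trig} diverge exponentially.
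\end{Corollary}

\begin{Remark}
The condition $S(1)=\Pi$ says that the steady state is correct. It is the counterpart of the pole and zero conditions of \cite{svl,vl}. The new condition \eqref{rec} concerns the next Taylor coefficient. Nearly dependent constraints create slow primal-dual oscillations, and $-\Pi S'(1)\Pi$ is the contribution of the network to their mass matrix. A nonsymmetric mass matrix produces growth of first order in the frequency, while optimistic or proximal steps damp only to second order. This is analogous to the destabilization of mechanical systems by circulatory forces \cite{merkin}.
\end{Remark}

The next theorem converts reciprocity into a bound on memory. Its proof is in Appendix B.

\begin{Theorem}
An exact homogeneous linear algorithm with $\ell$ messages has at least three integrators in each of the following cases:
\begin{enumerate}
\item[(i)] Assumption 1 holds, $L\neq L^T$ and $\ell=1$;
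\item[(ii)] the graph is $\mathcal G_N$ and $\ell\le N-2$.
\end{enumerate}
Statement (ii) also holds for almost every balanced choice of weights on any digraph with $N$ nodes that contains $\mathcal G_N$.
\end{Theorem}

\begin{Remark}
Theorem 2 allows coefficients designed for the given graph, and any number of additional states that are not integrators. In particular, on $\mathcal G_N$ with $N\ge4$ it excludes every multiplier update in the two-state canonical form of \cite{svl}. That form contains EXTRA, NIDS, exact diffusion and DIGing.
\end{Remark}

\begin{Remark}
Balance is necessary for exact homogeneous algorithms on strongly connected digraphs. For these algorithms $S$ is a rational function of $z$ and $L$. Thus $S(1)\one=0$ implies $\pi^TS(1)=0$ for the left null vector $\pi$ of $L$, and $S(1)=\Pi$ forces $\pi$ to be parallel to $\one$. Every strongly connected digraph admits balanced weights, since each edge lies on a cycle.
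\end{Remark}

\subsection{Distributed algorithm design}
We return to problem \eqref{prob}. To keep the shared multiplier free of sign constraints, we write $g(x)\le0$ as $g_i(x_i)\le\tau_i$ and $\sum_i\tau_i=0$, and attach a private multiplier $\nu_i$ to the local inequality. Let $\zeta_i=(x_i,\tau_i,\nu_i)\in\Lambda_i=\Omega_i\times\R^p\times[0,\rho]^p$ and
\begin{align*}
\psi_i(\zeta_i)=\begin{bmatrix}\tau_i\\ h_i(x_i)\end{bmatrix},\qquad
\varpi_i(\zeta_i,\lambda_i)=\begin{bmatrix}\nabla f_i(x_i)+\nabla g_i^T(x_i)\nu_i+B_i^T\lambda_i^h\\ \lambda_i^g-\nu_i\\ \tau_i-g_i(x_i)\end{bmatrix}.
\end{align*}
If $p=0$, then $\zeta_i=x_i$ and these are the quantities in \eqref{hzms}. Under Assumption 2, the maps $(\varpi_i,-\psi_i)$ have a common Lipschitz constant $\kappa$ on $\Lambda_i\times\R^m$. The bound $\rho$ is needed for this, because $\nabla g_i^T(x_i)\nu_i$ is in general not Lipschitz for unbounded $\nu_i$.

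Starting from $\zeta_{i,0}\in\Lambda_i$, $\varpi_{i,-1}=0$ and $\psi_{i,-1}=0$, agent $i$ takes the optimistic step of \cite{mt1,huang}:
\begin{align}\label{primal}
\zeta_{i,k+1}=\mathcal P_{\Lambda_i}\big(\zeta_{i,k}-\alpha(2\varpi_{i,k}-\varpi_{i,k-1})\big),\qquad u_{i,k}=\alpha(2\psi_{i,k}-\psi_{i,k-1}).
\end{align}
It updates its multiplier, from $\lambda_{i,0}=s_{i,0}=r_{i,0}=0$, by
\begin{align}\label{dual}
\begin{cases}
v_{i,k}=\beta\sum_ja_{ij}(\tilde\lambda_{i,k}-\tilde\lambda_{j,k}),\\
\lambda_{i,k+1}=\lambda_{i,k}+u_{i,k}-v_{i,k}-s_{i,k},\\
s_{i,k+1}=s_{i,k}+2\gamma v_{i,k}+r_{i,k},\\
r_{i,k+1}=r_{i,k}+\gamma^2v_{i,k}.
\end{cases}
\end{align}
Only $\lambda_i$ is broadcast, according to \eqref{trig}. Adding integrators is a familiar way to track polynomial inputs in dynamic average consensus \cite{zm}. Here the third integrator serves to make the matrix in \eqref{rec} vanish.

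\begin{Assumption}
The thresholds satisfy $\sum_k\varepsilon_{i,k}<\infty$ for every $i$.
\end{Assumption}

We analyze \eqref{primal} with any \emph{stable averaging filter}, by which we mean a multiplier update of the form
\begin{align}\label{filter}
\hat\lambda=\frac{J}{z-1}\hat u+(1-z^{-1})G(z)\hat u+G_e(z)\hat e,
\end{align}
where $G=\Pi G\Pi$ and $G_e$ are stable and independent of $\alpha$. Let $G_s$ and $G_a$ be the symmetric and skew-symmetric parts of $G(1)$, and define
\begin{align*}
\omega=\|G_a\|,\qquad G_1(z)=\frac{\theta(z)^2G(z)-zG(1)}{z-1},\qquad\chi=\max\Big\{\|G(1)\|,\ \max_{|z|=1}\|G_1(z)\|\Big\}.
\end{align*}
The matrix $G_1$ is stable, since its singularity at $1$ is removable. For \eqref{primal} and \eqref{filter} we have $\Pi S'(1)\Pi=-\alpha G(1)$, so reciprocity means $\omega=0$.

\begin{Proposition}
Suppose that Assumption 1 holds and $0<\beta<1/\max_id_i$. Then the spectral radius of $I-\beta L_\perp$ equals $1-\delta$ for some $\delta>0$. If $0<\gamma<\delta/6$, then \eqref{dual} is a stable averaging filter with $G(1)=0$.
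\end{Proposition}
\begin{proof}
The matrix $I-\beta L$ is stochastic and primitive, so $\delta>0$. Put $w=z-1$. Transforming \eqref{dual} gives
\[
\big(w^3I+\beta(w+\gamma)^2L\big)\hat\lambda=w^2\hat u-\beta(w+\gamma)^2L\hat e.
\]
With $X=w^3I+\beta(w+\gamma)^2L_\perp$, this is \eqref{filter} for $G=zw\,UX^{-1}U^T$ and $G_e=-\beta(w+\gamma)^2UX^{-1}U^TL$. It remains to show that the zeros of $\det X$ lie in $|z|<1$. For an eigenvalue $\mu$ of $L_\perp$,
\[
w^3+\beta\mu(w+\gamma)^2=(w+\beta\mu)(w+\gamma)^2-\gamma w(2w+\gamma).
\]
The first term on the right has its three zeros in $|z|<1$. On $|z|=1$ we have $|w+\beta\mu|\ge\delta$ and $|w+\gamma|\ge\gamma$, and therefore $|w|\le2|w+\gamma|$ and $|2w+\gamma|\le3|w+\gamma|$. The second term thus has modulus at most $6\gamma|w+\gamma|^2<\delta|w+\gamma|^2$, and Rouch\'e's theorem applies.
\end{proof}

\subsection{Convergence analysis}
The step-size $\alpha>0$ is chosen so that
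\begin{align}\label{step}
\alpha\kappa+\chi\alpha^2\kappa^2\le1/8.
\end{align}
The next two theorems are proved in Appendices C and D.

\begin{Theorem}
Suppose that Assumption 2 and \eqref{step} hold. Combine \eqref{primal} with a stable averaging filter that has $\omega=0$, and let $\sum_k\|e_k\|<\infty$. Then $x_k$ converges to an optimal solution of \eqref{prob}, and $\bar x_t=\frac1t\sum_{k=1}^tx_k$ satisfies
\begin{align}\label{rate}
|f(\bar x_t)-f(x^*)|+\|[g(\bar x_t)]_+\|+\|h(\bar x_t)\|\le C/t
\end{align}
with $C$ independent of $t$. In particular, this holds for the event-triggered algorithm \eqref{trig}, \eqref{primal}, \eqref{dual} under Assumptions 1--3 and \eqref{step}, with $\beta,\gamma$ as in Proposition 1.
\end{Theorem}

\begin{Corollary}
Under Assumption 1 with $L\neq L^T$, the least number of integrators of an exact homogeneous linear algorithm with one message is three. On $\mathcal G_N$, the least number with $\ell$ messages is three for $1\le\ell\le N-2$ and one for $\ell\ge N-1$.
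\end{Corollary}
\begin{proof}
With $x_0=0$, zero thresholds and $\kappa=3$, algorithm \eqref{primal}--\eqref{dual} is exact and has one message and three integrators. This matches Theorem 2. The polynomial $Q(\mu)=\det(I-\mu L_\perp^{-1})$ has degree $N-1$, and $Q(L)=J$ by the Cayley--Hamilton theorem. The update $\lambda_{k+1}=\lambda_k+Q(L)u_k$ therefore uses $N-1$ messages and one integrator. It is \eqref{filter} with $G=G_e=0$, so Theorem 3 applies. Finally, $S(1)\one=0$ forces $H\one$ to have a pole at $1$, so one integrator is always needed.
\end{proof}

\begin{Remark}
Theorem 2(i) does not extend to $\ell=2$. On the directed ring, $I-L$ is a permutation matrix, so $L^2=-(I-L)(L+L^T)$. For $0<\beta<1$, consider the two-message, two-integrator update
\[
s_{k+1}=(I-\beta L)s_k+u_k-u_{k-1},\qquad\lambda_{k+1}=(I-\beta L)\lambda_k+s_{k+1}-Ls_k,
\]
started from rest. It is a stable averaging filter with $G_\perp(1)=(I-L_\perp)(\beta L_\perp)^{-2}=-\beta^{-2}(L_\perp+L_\perp^T)^{-1}$. This matrix is symmetric, so Theorem 3 applies.
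\end{Remark}

Strong convexity can compensate for a lack of reciprocity if the step-size is allowed to depend on its modulus. The last theorem determines how much is needed.

\begin{Theorem}
Combine \eqref{primal} with a stable averaging filter that has $\omega>0$, and let $e=0$.
\begin{enumerate}
\item[(i)] Suppose that Assumption 2 and \eqref{step} hold, $p=0$, and each $f_i$ is $\sigma$-strongly convex with $\sigma\ge2\kappa^4\omega^2\alpha^3$. Then $x_k$ converges to the solution of \eqref{prob}.
\item[(ii)] Let $0<\sigma_0<\omega^2/4$. For every sufficiently small $\alpha$, there is a test problem with $\sigma=\sigma_0\alpha^3$ on which $x_k$, started from zero, diverges exponentially.
\end{enumerate}
\end{Theorem}

\section{Illustrative example}
Take three agents on a triangle, with weight $1+\epsilon$ clockwise and $1-\epsilon$ counterclockwise, where $0\le\epsilon\le1$. The nonzero eigenvalues of $L$ are $\mu=3\pm\ii\sqrt3\epsilon$. Let $\sigma=\eta^2$, and treat
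\[
x_1+x_2+x_3=0,\qquad\eta x_1=\eta x_2=\eta x_3=0
\]
as coupled constraints. Then $\Gamma=\one\one^T+\eta^2I$, which for small $\eta$ is the Gram matrix of a test problem.

For algorithm \eqref{hzms} with zero thresholds, $K(z)$ is circulant. At $z=1+\eta s$, its eigenvalue on the eigenvector of $\mu$ is, by \eqref{Hh},
\[
\eta\Big[\Big(\frac1\alpha+\frac1{\beta\mu}\Big)s+\frac\alpha{3s}\Big]+O(\eta^2).
\]
The iteration therefore has the modes
\begin{align}\label{ex}
z=1\pm\ii\frac{\alpha\eta}{\sqrt3}\Big(1+\frac\alpha{\beta\mu}\Big)^{-1/2}+O(\eta^2).
\end{align}
For $\epsilon=0$ the first-order term is tangent to the unit circle. For every $\epsilon>0$ the square root is not real, and one of the two modes lies outside the circle when $\eta$ is small.

The consensus dynamics by itself need not be unstable. For $\epsilon=0$ and $3\alpha\beta<1$, the zeros of $(z-1)^2+3\alpha\beta(2z-1)$ have modulus $\sqrt{1-3\alpha\beta}$, and they stay in the unit disc for small $\epsilon$. The divergence is slow: for small $\alpha/\beta$ and $\epsilon$, the first-order growth rate in \eqref{ex} is about $\alpha^2\epsilon\eta/(18\beta)$ per iteration.

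For algorithm \eqref{primal}--\eqref{dual}, the term $1/(\beta\mu)$ is absent. The choice $\beta=1/3$ gives $\delta=1-\epsilon/\sqrt3$, so $\gamma=1/15$ is admissible for all $\epsilon\in[0,1]$. Theorem 3 then gives convergence with a step-size independent of $\eta\in(0,1]$.

\section{Conclusion}
The undirected graph assumption of \cite{huang} cannot be relaxed to weight balance for that algorithm. On any strongly connected weight-balanced digraph with a nonsymmetric Laplacian, every homogeneous linear algorithm with one message and two integrators fails as well. A third integrator restores constant step-sizes, event-triggered communication and the $O(1/k)$ rate. The lower bounds do not cover time-varying or adaptive parameters, or methods with several gradient evaluations per iteration such as that of \cite{liang}. We leave these cases open.

\appendix
We collect three lemmas and one proposition, and then prove the theorems.

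\begin{Lemma}
If a real square matrix $Z$ is not symmetric, then there is a symmetric positive definite $X$ such that $XZ$ has an eigenvalue outside $[0,\infty)$.
\end{Lemma}
\begin{proof}
Suppose not. By continuity, the spectrum of $XZ$ lies in $[0,\infty)$ for all positive semidefinite $X$. Taking $X=vv^T$ shows that $v^TZv\ge0$ for all $v$. Choose a nonsymmetric $2\times2$ principal submatrix of $Z$ and diagonalize its symmetric part by a rotation. This gives $V$ with two columns such that
\[
V^TZV=\begin{bmatrix}z_1&b\\ -b&z_2\end{bmatrix},\qquad z_1,z_2\ge0,\quad b\ne0.
\]
Let $Y=\mathrm{diag}(z_2+\epsilon,z_1+\epsilon)$ and $X=VYV^T$. The nonzero eigenvalues of $XZ$ are those of $YV^TZV$, whose characteristic polynomial has discriminant $\epsilon^2(z_1-z_2)^2-4b^2(z_1+\epsilon)(z_2+\epsilon)$. This is negative for small $\epsilon>0$, a contradiction.
\end{proof}

\begin{Lemma}
Fix $\sigma$ and the $B_i$. Suppose that for every $c\in\R^N$ the iterates satisfy $K\hat x=-\phi c+Y\hat e$, where $Y$ is a fixed rational matrix and $\sup_k\|e_k\|$ has a bound independent of $c$. Let $K,\phi,Y$ be analytic at a point $z_0$ with $|z_0|>1$, $\phi(z_0)\ne0$ and $\det K(z_0)=0$. Then $x_k$ diverges exponentially for some $c$.
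\end{Lemma}
\begin{proof}
Take $y\ne0$ with $y^TK(z_0)=0$. If $x_k$ does not diverge exponentially, then $\hat x$ and $\hat e$ are analytic in $|z|>1$, and the identity holds at $z_0$. It gives $\phi(z_0)y^Tc=y^TY(z_0)\hat e(z_0)$. The right side is bounded independently of $c$, while the left side is unbounded on $\R^N$.
\end{proof}

\begin{Lemma}
For $\mathcal G_N$, the minimal polynomial of $L_\perp$ has degree $N-1$, and every real symmetric matrix that commutes with $L_\perp$ is a multiple of $I$. Both properties hold for almost every balanced choice of weights on any digraph with $N$ nodes that contains $\mathcal G_N$.
\end{Lemma}
\begin{proof}
The Laplacian of $\mathcal G_N$ is upper Hessenberg with nonzero subdiagonal. Hence the vectors $L^j(1,0,\dots,0)^T$, $0\le j<N$, are independent. The first column of $L$ is $v=(1,-1,0,\dots,0)^T$, so $v,Lv,\dots,L^{N-2}v$ is a basis of $\one^\perp$. This proves the first property.

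Let $X_0$ be symmetric and commute with $L_\perp$. Then $X=UX_0U^T$ commutes with $L$ and with $L^T$. The range of $L-L^T$ is the plane of zero-sum vectors supported on $\{1,2,3\}$. On this plane $L-L^T$ is a nonzero multiple of a rotation by a right angle. The matrix $X$ preserves the plane, is symmetric and commutes with the rotation, so it acts there as a scalar $\gamma_0$. The plane contains $v$. Thus $XL^jv=\gamma_0L^jv$ for all $j$, and $X_0=\gamma_0I$.

The balanced real weights supported on a given edge set form a linear space. On it, each of the two properties says that a matrix depending polynomially on the weights has its largest possible rank. Both hold at the weights of $\mathcal G_N$, so they fail only on a proper algebraic subset.
\end{proof}

For the convergence proofs, let $\bar\lambda_0=0$, $\bar\lambda_{k+1}=\bar\lambda_k+Ju_k$ and $w_k=(\zeta_k,\bar\lambda_k)$. Define
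\[
\mathcal W=\prod_i\Lambda_i\times\{\one\otimes\lambda:\lambda\in\R^m\},\qquad\Phi(\zeta,\bar\lambda)=\big(\varpi(\zeta,\bar\lambda),-J\psi(\zeta)\big).
\]
On $\mathcal W$, the map $\Phi$ is $\kappa$-Lipschitz. It is monotone, being the saddle operator of the convex-concave function
\[
\mathcal L(x,\tau;\nu,\lambda)=\sum_i\big(f_i(x_i)+\nu_i^T(g_i(x_i)-\tau_i)+\lambda^T\psi_i(\zeta_i)\big).
\]
Call $w\in\mathcal W$ a \emph{solution} if $\langle\Phi(w),w'-w\rangle\ge0$ for all $w'\in\mathcal W$. By Assumption 2(ii), a solution $w^*$ is given by $x^*$, $\lambda^*$, $\nu_i^*=\lambda^{*g}$ and $\tau_i^*=g_i(x_i^*)-g(x^*)/N$.

\begin{Proposition}
Under the conditions of Theorem 3 or of Theorem 4(i), $w_k$ converges to a solution. In the first case, $\sum_{k=1}^t\langle\Phi(w_k),w_k-w\rangle$ is bounded above, uniformly in $t$ and in $w$ from any bounded subset of $\mathcal W$.
\end{Proposition}
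\begin{proof}
Write $\Phi_k=\Phi(w_k)$, $\Delta v_k=v_k-v_{k-1}$ and $\|v\|_t^2=\sum_{k=0}^t\|v_k\|^2$. All sequences are zero for $k<0$, except that $w_{-1}=w_0$. There is a matrix $E$ with $\|E\|\le\kappa$, acting only on the $\zeta$ block, such that $\psi_k=Ew_k+\text{const}$. With $\lambda_k^\circ=\lambda_k-\bar\lambda_k$, the iteration is
\begin{align}\label{it}
w_{k+1}=\mathcal P_{\mathcal W}\big(w_k-\alpha(2\Phi_k-\Phi_{k-1})-\alpha E^T(2\lambda^\circ_k-\lambda^\circ_{k-1})\big).
\end{align}
Let $\varrho_k$ be the output of $G_1$ for the input $\Delta\psi_k$. Since $\hat u=\alpha\theta\hat\psi$ and $z^{-1}\theta^2G=G(1)+(1-z^{-1})G_1$, equation \eqref{filter} gives, for $k\ge0$,
\[
2\lambda^\circ_k-\lambda^\circ_{k-1}=\alpha G(1)E\Delta w_{k+1}+\alpha\Delta\varrho_{k+1}+e'_k.
\]
Here $e'$ is the output of the stable filter $\theta G_e$ for the input $e$, so it is summable. Also $2\Phi_k-\Phi_{k-1}=\Phi_{k+1}-(\Delta\Phi_{k+1}-\Delta\Phi_k)$. Put
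\[
R_k=-\alpha\Delta\Phi_k+\alpha^2E^T\varrho_k,\qquad\tilde e_k=\alpha E^Te'_k,\qquad P=I+\alpha^2E^TG_sE.
\]
The projection in \eqref{it} yields, for all $w=(\zeta,\bar\lambda)\in\mathcal W$,
\begin{align}\label{vi}
\big\langle(P+\alpha^2E^TG_aE)\Delta w_{k+1}+\alpha\Phi_{k+1}+\Delta R_{k+1}+\tilde e_k,\ w_{k+1}-w\big\rangle\le0.
\end{align}
By \eqref{step}, $P\succeq\frac78I$. Causality and Parseval's identity give $\|\varrho\|_t\le\chi\|\Delta\psi\|_t$. Hence, again by \eqref{step},
\begin{align}\label{Rb}
\|R\|_t\le\tfrac18\|\Delta w\|_t+C_0,\qquad C_0=\alpha\|\Phi_0\|+\alpha^2\kappa\chi\|\psi_0\|.
\end{align}

We use a Lyapunov function modeled on that of \cite{mt1}:
\[
V_k=\tfrac12\|w_k-w\|_P^2+\langle R_k,w_k-w\rangle\ \ge\ \tfrac14\|w_k-w\|^2-2\|R_k\|^2.
\]
It satisfies
\[
\langle P\Delta w_{k+1}+\Delta R_{k+1},w_{k+1}-w\rangle=V_{k+1}-V_k+\tfrac12\|\Delta w_{k+1}\|_P^2-\langle R_k,\Delta w_{k+1}\rangle.
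\]
By Young's inequality, $\langle R_k,\Delta w_{k+1}\rangle\le\frac18\|\Delta w_{k+1}\|^2+2\|R_k\|^2$. Likewise, the term with $G_a$ in \eqref{vi} has modulus at most $\frac18\|\Delta w_{k+1}\|^2+2\alpha^4\kappa^4\omega^2\|\zeta_{k+1}-\zeta\|^2$. With $\Psi_k=\langle\Phi_k,w_k-w\rangle-2\alpha^3\kappa^4\omega^2\|\zeta_k-\zeta\|^2$, we obtain
\begin{align}\label{one}
V_{k+1}-V_k+\tfrac3{16}\|\Delta w_{k+1}\|^2+\alpha\Psi_{k+1}\le2\|R_k\|^2+\|\tilde e_k\|\|w_{k+1}-w\|.
\end{align}
Sum over $k<t$ and use $2\|R\|_t^2\le\frac1{16}\|\Delta w\|_t^2+4C_0^2$, which follows from \eqref{Rb}:
\begin{align}\label{sum}
\tfrac14\|w_t-w\|^2+\tfrac18\|\Delta w\|_t^2+\alpha\sum_{k=1}^t\Psi_k\le V_0+4C_0^2+\sum_{k=0}^{t-1}\|\tilde e_k\|\|w_{k+1}-w\|.
\end{align}

If $w$ is a solution, then $\Psi_k\ge0$. For $\omega=0$ this is monotonicity. In the case of Theorem 4(i) it follows from $\zeta=x$ and $\langle\Phi_k,w_k-w\rangle\ge\sigma\|x_k-x\|^2$. Take $w=w^*$ and $m_t=\max_{1\le k\le t}\|w_k-w^*\|$. Then \eqref{sum} gives $m_t^2/4\le V_0+4C_0^2+m_t\sum_k\|\tilde e_k\|$, so $w_k$ is bounded. For $\omega=0$, the asserted uniform bound now follows from \eqref{sum}.

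Moreover, $\Delta w$ and $R$ are square summable by \eqref{sum} and \eqref{Rb}. Passing to the limit in \eqref{vi} shows that any cluster point $w^\infty$ of $w_k$ is a solution. For $w=w^\infty$, the right side of \eqref{one} is summable and $V_k$ is bounded below, so $V_k$ converges. Its limit is zero, as is seen along the subsequence. Since $R_k\to0$, we conclude that $w_k\to w^\infty$.
\end{proof}

\subsection{Proof of Theorem 1 and Corollary 1}
Suppose that the algorithm is exact. Take $\sigma=1$ and all $B_i$ equal to one unit vector. Then $\Gamma=\one\one^T$, and the solution is $-\Pi c$. Since \eqref{K} holds for every $c$, the rational matrix $T=(D+I+H)^{-1}$ exists, and $\hat x=-\phi Tc$. By Abel's theorem, $(z-1)\hat x(z)\to-\Pi c$ as $z\downarrow1$. Hence $T$ is analytic at $1$ with $T(1)=\Pi$. From $T(I+H)=I-TD$ and $D(1)=0$, it follows that $S=(I-TD)^{-1}T$ is analytic at $1$ and $S(1)=\Pi$. It remains to prove the last assertion of the theorem, which then implies \eqref{rec}.

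Assume that $S(1)=\Pi$ and that \eqref{rec} fails. The function $\det S$ has a zero of some finite order $j\ge1$ at $1$, and the adjugate of $\Pi$ is $J$. So, for a real $a\ne0$,
\begin{align}\label{Hexp}
H=S^{-1}-I=a(z-1)^{-j}\big(J+O(z-1)\big).
\end{align}
Because $D'(1)$ is diagonal, the matrix $Z=a^{-1}U^T(D'(1)-S'(1))U$ is not symmetric. By Lemma 1, there is a positive definite $X$ such that $XZ$ has an eigenvalue $\vartheta\notin[0,\infty)$. For small $\eta>0$, consider the test problems with
\[
\sigma=\eta^2,\qquad\Gamma=\one\one^T+\eta^{j+1}N\,UX^{-1}U^T.
\]
Put $z=1+\eta s$, with $s$ in a compact subset of $\mathbb C\setminus\{0\}$. We use \eqref{Hexp}, $SH=I-S$, and the identity $J\circ(NQ)=Q$ for any $Q$. Uniformly in $s$,
\[
S(z)K(z)=J+\eta\Big(s\big(\Pi D'(1)-S'(1)\big)+as^{-j}UX^{-1}U^T\Big)+O(\eta^2).
\]
Expanding the determinant in the basis $(\one/\sqrt N,U)$ gives
\[
\eta^{1-N}\det\big(S(z)K(z)\big)\longrightarrow a^{N-1}\det\big(sZ+s^{-j}X^{-1}\big)\qquad(\eta\to0),
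\]
locally uniformly. The limit is nonzero for small $s\neq0$, and it vanishes when $s^{j+1}=-1/\vartheta$. Since $-1/\vartheta\notin(-\infty,0]$, its principal root $s_0$ has $|\arg s_0|<\pi/(j+1)\le\pi/2$. Thus $\mathrm{Re}\,s_0>0$.

By Hurwitz's theorem, $\det(SK)$ has a zero $z_0=1+\eta(s_0+o(1))$, and $|z_0|>1$ for small $\eta$. In a punctured neighborhood of $1$ that does not depend on $\eta$, the functions $D,H,\phi$ are analytic, $\phi\ne0$, and $S$ is invertible. Hence $\det K(z_0)=0$, and Lemma 2 with $Y=0$ completes the proof of Theorem 1.

For Corollary 1, Assumption 1 and \eqref{Hh} give
\[
H=\frac{\alpha\theta}{z-1}J+U\Big((z-1)(\beta L_\perp)^{-1}+O\big((z-1)^2\big)\Big)U^T.
\]
Thus $S(1)=\Pi$, and $U^TS'(1)U=-(\beta L_\perp)^{-1}$ is not symmetric. The construction above provides $\sigma$, $\Gamma$ and $z_0$. With triggering errors, $\hat\lambda=H\big(\hat\psi-\frac{\beta z}{z-1}L\hat e\big)$. This adds to \eqref{K} a term $Y\hat e$ with $Y$ analytic at $z_0$. The thresholds bound $e_k$ independently of $c$, so Lemma 2 applies.\hfill$\square$

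\subsection{Proof of Theorem 2}
For a scalar $\mu$, define
\[
d(z,\mu)=\det\begin{bmatrix}zI-M_{11}&-\mu M_{13}\\ -M_{31}&I-\mu M_{33}\end{bmatrix},\qquad
n(z,\mu)=\det\begin{bmatrix}zI-M_{11}&-\mu M_{13}&-M_{12}\\ -M_{31}&I-\mu M_{33}&-M_{32}\\ M_{21}&\mu M_{23}&M_{22}\end{bmatrix}.
\]
Only $\ell$ columns involve $\mu$, so both polynomials have degree at most $\ell$ in $\mu$. Since $M_{33}$ is nilpotent, $d$ is monic in $z$. Also $d(z,0)=\det(zI-M_{11})$. All coefficients of the network system \eqref{hom} are polynomials in $L$ and commute, so Cramer's rule gives $d(z,L)H(z)=n(z,L)$. Therefore
\begin{align}\label{dn}
H=\frac{n(z,0)}{d(z,0)}J+UH_\perp U^T,\qquad d(z,L_\perp)H_\perp(z)=n(z,L_\perp).
\end{align}
By Theorem 1, $n(z,0)/d(z,0)$ has a pole at $1$, and $H_\perp$ is analytic at $1$ with $H_\perp(1)=0$. Moreover, $X=H_\perp'(1)=-U^TS'(1)U$ is symmetric. By \eqref{dn}, $X$ commutes with $L_\perp$, and
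\begin{align}\label{two}
n(1,L_\perp)=0,\qquad\partial_zn(1,L_\perp)=d(1,L_\perp)X.
\end{align}

The minimal polynomial of $L_\perp$ has degree greater than $\ell$. In case (i) this holds because $L_\perp$ is not a multiple of $I$, and in case (ii) it holds by Lemma 3. Hence $n(1,\mu)=0$ for all $\mu$.

Suppose that there are at most two integrators. Then $d(z,0)$ vanishes to order at most two at $1$. Since $n(z,0)/d(z,0)$ has a pole there and $n(1,0)=0$, we must have
\begin{align}\label{contr}
d(1,0)=0,\qquad\partial_zn(1,0)\ne0.
\end{align}

In case (i), it follows that $d(1,\mu)=k_0\mu$ and $\partial_zn(1,\mu)=k_1+k_2\mu$ for real constants with $k_1\ne0$. Then \eqref{two} gives $k_1L_\perp^{-1}=k_0X-k_2I$. So $L$ is symmetric, a contradiction.

In case (ii), Lemma 3 gives $X=\gamma_0I$. By \eqref{two}, the polynomial $\partial_zn(1,\mu)-\gamma_0d(1,\mu)$ annihilates $L_\perp$. Its degree is at most $N-2$, so it is zero. Setting $\mu=0$ contradicts \eqref{contr}. This argument uses only Assumption 1 and the two properties in Lemma 3, so it also proves the last assertion.\hfill$\square$

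\subsection{Proof of Theorem 3}
Let $\lambda\in[0,\rho]^p\times\R^q$. Take $w\in\mathcal W$ with components $x^*$, $\tau^*$, $\nu_i=\lambda^g$ and $\one\otimes\lambda$. Identifying $\bar\lambda_k$ with its common block, convexity and concavity give
\begin{align*}
\langle\Phi(w_k),w_k-w\rangle&\ge\mathcal L(x_k,\tau_k;\nu,\lambda)-\mathcal L(x^*,\tau^*;\nu_k,\bar\lambda_k)\\
&\ge f(x_k)+(\lambda^g)^Tg(x_k)+(\lambda^h)^Th(x_k)-f(x^*).
\end{align*}
The second line holds because $\tau_k$ cancels in the first term, and the second term equals $f(x^*)+\frac1N\sum_i\nu_{i,k}^Tg(x^*)\le f(x^*)$. By Proposition 2 and Jensen's inequality, there is $C_1$ such that
\begin{align}\label{gap}
f(\bar x_t)-f(x^*)+(\lambda^g)^Tg(\bar x_t)+(\lambda^h)^Th(\bar x_t)\le C_1/t
\end{align}
for all $t$ and all such $\lambda$ with $\|\lambda\|\le\|\lambda^*\|+1$. The left side is nonnegative at $\lambda=\lambda^*$, by the saddle point property.

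Let $\upsilon=([g(\bar x_t)]_+,h(\bar x_t))$ and $\delta_0=\min\{1,\rho-\|\lambda^{*g}\|_\infty\}$, with $\delta_0=1$ if $p=0$. If $\upsilon\ne0$, the choice $\lambda=\lambda^*+\delta_0\upsilon/\|\upsilon\|$ in \eqref{gap} gives $\|\upsilon\|\le C_1/(\delta_0t)$. Nonnegativity at $\lambda^*$ and the choice $\lambda=0$ give
\[
-\|\lambda^*\|\|\upsilon\|\le f(\bar x_t)-f(x^*)\le C_1/t.
\]
This proves \eqref{rate}. By Proposition 2, $x_k$ converges. Its limit is also that of $\bar x_t$, and is therefore optimal. The last assertion follows from Proposition 1 and $\|e_{i,k}\|\le\varepsilon_{i,k}$.\hfill$\square$

\subsection{Proof of Theorem 4}
For $p=0$, the solutions in $\mathcal W$ are the KKT points of \eqref{prob}. So (i) follows from Proposition 2.

For (ii), the algorithm is linear with $D_i=(z-1)/(\alpha\theta)$, $\phi=z/(z-1)$ and $H=\alpha\theta\big(J/(z-1)+(1-z^{-1})G\big)$. Put
\[
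b=\omega/2,\qquad Q=\Pi+\alpha^2G_s,\qquad\Gamma=\one\one^T+b^2\alpha^2NQ,\qquad\sigma=\sigma_0\alpha^3.
\]
For small $\alpha$ these define test problems. With $w=z-1$,
\[
\frac\alpha\theta K=\Big(\frac w{\theta^2}+\frac{\sigma_0\alpha^4}\theta\Big)I+\frac{\alpha^2}wJ+\frac{\alpha^2w}zG+\frac{b^2\alpha^4}wQ+\frac{Nb^2\alpha^4w}z\,G\circ Q.
\]
Let $w=\ii b\alpha^2+\alpha^4s$, with $s$ in a compact subset of $\mathbb C$. The last term is then $O(\alpha^6)$. Since $\theta=1+w+O(w^2)$,
\begin{align*}
\frac w{\theta^2}+\frac{\sigma_0\alpha^4}{\theta}&=\ii b\alpha^2+\alpha^4(s+2b^2+\sigma_0)+O(\alpha^6),\\
\frac{\alpha^2w}zG&=\ii b\alpha^4(G_s+G_a)+O(\alpha^6),\\
\frac{b^2\alpha^4}wQ&=-\ii b\alpha^2\Pi+\alpha^4(s\Pi-\ii bG_s)+O(\alpha^6).
\end{align*}
Adding these expansions gives
\[
\frac\alpha\theta K=\Big(\frac1{\ii b}+O(\alpha^2)\Big)J+\alpha^4\big((2s+2b^2+\sigma_0)\Pi+\ii bG_a\big)+O(\alpha^6),
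\]
where the coefficient of $J$ is a scalar. Hence, locally uniformly in $s$,
\[
\alpha^{-4(N-1)}\det\Big(\frac\alpha\theta K\Big)\longrightarrow\frac1{\ii b}\det\big((2s+2b^2+\sigma_0)I+\ii b\,U^TG_aU\big)\qquad(\alpha\to0).
\]
The real skew-symmetric matrix $U^TG_aU$ has the eigenvalue $\ii\omega$, so the limit vanishes at $2s=b\omega-2b^2-\sigma_0=-\sigma_0$. By Hurwitz's theorem, $\det K$ has a zero $z_0=1+\ii b\alpha^2-\alpha^4(\sigma_0/2+o(1))$. It satisfies
\[
|z_0|^2=1+\alpha^4\big(\omega^2/4-\sigma_0+o(1)\big)>1
\]
for small $\alpha$. Lemma 2 with $Y=0$ completes the proof.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{chang} T.-H. Chang, A. Nedi\'c, and A. Scaglione, ``Distributed constrained optimization by consensus-based primal-dual perturbation method,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 6, 2014.
\bibitem{liang} S. Liang, L. Y. Wang, and G. Yin, ``Distributed smooth convex optimization with coupled constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 65, no. 1, 2020.
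\bibitem{huang} Y. Huang, X. Zeng, Z. Meng, and J. Sun, ``Distributed event-triggered algorithm for convex optimization with coupled constraints,'' arXiv:2210.14415, 2022.
\bibitem{mt2} Y. Malitsky and M. K. Tam, ``A first-order algorithm for decentralised min-max problems,'' arXiv:2308.11876, 2023.
\bibitem{yarm} D. Yarmoshik, N. T. Nguyen, A. Rogozin, and A. Gasnikov, ``Decentralized optimization with mixed affine constraints,'' arXiv:2602.04479, 2026.
\bibitem{gc} B. Gharesifard and J. Cort\'es, ``Distributed continuous-time convex optimization on weight-balanced digraphs,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 3, 2014.
\bibitem{yuan} K. Yuan, B. Ying, X. Zhao, and A. H. Sayed, ``Exact diffusion for distributed optimization and learning---Part I: Algorithm development,'' arXiv:1702.05122, 2017.
\bibitem{svl} A. Sundararajan, B. Van Scoy, and L. Lessard, ``A canonical form for first-order distributed optimization algorithms,'' in \emph{Proc. Amer. Control Conf.}, 2019, pp. 4075--4080.
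\bibitem{vl} B. Van Scoy and L. Lessard, ``A universal decomposition for distributed optimization algorithms,'' arXiv:2206.07096, 2022.
\bibitem{kim} Y.-U. Kim and H.-S. Ahn, ``Distributed optimization with coupled constraints over time-varying digraph,'' arXiv:2604.10422, 2026.
\bibitem{sh} S. Sundaram and C. N. Hadjicostis, ``Finite-time distributed consensus in graphs with time-invariant topologies,'' in \emph{Proc. Amer. Control Conf.}, 2007.
\bibitem{fnl} R. A. Freeman, T. R. Nelson, and K. M. Lynch, ``A complete characterization of a class of robust linear average consensus protocols,'' in \emph{Proc. Amer. Control Conf.}, 2010, pp. 3198--3203.
\bibitem{merkin} D. R. Merkin, \emph{Introduction to the Theory of Stability}. Springer, 1997.
\bibitem{mt1} Y. Malitsky and M. K. Tam, ``A forward-backward splitting method for monotone inclusions without cocoercivity,'' \emph{SIAM J. Optim.}, vol. 30, no. 2, 2020.
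\bibitem{zm} M. Zhu and S. Mart\'inez, ``Discrete-time dynamic average consensus,'' \emph{Automatica}, vol. 46, pp. 322--329, 2010.
\end{thebibliography}
\end{document}
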